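# The critical exponential type in analytic characterizations of generalized entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real-valued entropies whose values on uniform distributions are interpolated by a function of exponential type $\tau$ in a half-plane. The Shannon, Nath or Tsallis chain rule is assumed only when the number of outcomes of one of the two experiments lies in a set $\mathcal P$ of primes, with $2\in\mathcal P$. For infinite $\mathcal P$ we find the exact critical type below which these axioms, with mild continuity or nondegeneracy conditions, determine the entropy up to a dimension term. It equals $\pi\bigl(1-\prod_{p\in\mathcal P}(1-1/p)\bigr)$, unless periodic solutions give a smaller value. For the primes up to $M$ it equals $\pi-(1+o(1))\pi e^{-\gamma}/\log M$. Above the critical type we construct counterexamples. We also show that a power series with completely additive coefficients and positive radius of convergence has a natural boundary, unless its coefficients are $c\log n$.

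## 1. Introduction

The Shannon, Nath (in particular Rényi) and Havrda–Charvát–Tsallis entropies each obey a chain rule, which expresses the entropy of a two-stage experiment through the entropies of its stages. The classical uniqueness theorems [3, 4, 5] add continuity, expandability and maximality. Nambiar, Varma and Saroch [2] for the Shannon entropy, and Ilić and Stanković [1] for the others, proposed to replace the last two axioms by analyticity of the entropy $H_n(U_n)$ of the uniform distribution in the dimension $n$.

That axiom needs a growth condition. As stated in [1], it asks that $H_n(U_n)=v(1/n)$ with $v$ entire, which excludes $\log n$ itself. On the other hand, every sequence is interpolated by some function holomorphic in a half-plane. We therefore say that a sequence $(a_n)$ *has type $\tau$*, where $\tau\ge0$, if $a_n=F(n)$ for $n\ge2$, with $F$ holomorphic in $\operatorname{Re}z>1$ and $|F(z)|\le Ce^{\tau|z|}$.

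In [1] the sequence $H_n(U_n)$ is identified from analyticity and tosses of a fair coin, that is, from additivity at the single prime $2$. We determine how far an argument of this kind can go when additivity is available at a set $\mathcal P$ of at least two primes.

Write $\mathbb T=\mathbb R/\mathbb Z$, and let $\|y\|$ be the distance from $y$ to $\mathbb Z$. For a set $\mathcal Q$ of primes put $\delta(\mathcal Q)=\prod_{p\in\mathcal Q}(1-1/p)$. Let $\delta=\delta(\mathcal P)$. Let $\delta'=\delta$ if $\mathcal P$ is infinite, and otherwise let $\delta'$ be the same product with the second largest prime omitted. A *cycle* is a nonempty finite set $Z\subset\mathbb T\setminus\{0\}$ with $pZ=Z$ for all $p\in\mathcal P$. Let $\kappa$ be the infimum of $2\pi\max_{y\in Z}\|y\|$ over all cycles, with $\kappa=\infty$ if there are none. Put
$$
\tau_-=\min\{\kappa,\ \pi(1-\delta')\},\qquad \tau_+=\min\{\kappa,\ \pi(1-\delta)\}.
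$$

We prove that a sequence of type $\tau<\tau_-$ which is additive at $\mathcal P$ equals $c\log n$, and that this fails for every $\tau>\tau_+$. For infinite $\mathcal P$ the two bounds coincide. For the primes up to $M$, both are $\pi-(1+o(1))\pi e^{-\gamma}/\log M$, where $\gamma$ is Euler's constant. If $2\in\mathcal P$, the same bounds govern the three entropies, under the side conditions stated in Theorems 4.1, 5.1 and 6.1. Thus, as $\tau\to\pi$, the chain rule is needed for experiments with up to
$$
\exp\frac{(1+o(1))\,\pi e^{-\gamma}}{\pi-\tau}
$$
outcomes, and that many suffice.

We do not decide the range $\tau_-\le\tau\le\tau_+$. Also, our entropies are real-valued, whereas [1] assumes positivity. Uniqueness does not need positivity, but we prove that the counterexamples can be taken positive only in the Tsallis case with $\alpha>1$, $\lambda<0$ and $\mathcal P$ finite.

A direct use of Carlson's theorem [6] reaches only $\tau<\pi/2$. Our uniqueness proof rests on an analogue of Pólya's gap theorem [7] in which coefficients repeat instead of vanishing. Natural boundaries for arithmetic power series were studied by Lucht [8] and Petrushov [9, 10]. In particular, [9] treats completely additive coefficients with $a_p=o(\log p)$, and Corollary 3.2 removes this hypothesis. We use Furstenberg's theorem [11]. Playing a dilation equation in some primes against another prime is an idea from the theory of Mahler functions; see [12], and [13] for multiplicative coefficients.

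Section 2 proves the gap theorem in an algebraic form. Section 3 gives the critical type and the examples. Sections 4, 5 and 6 treat the three entropies.

## 2. A gap theorem

**Theorem 2.1.** *Let $V$ be a complex vector space with commuting automorphisms $D_p$, $p\in\mathcal P$. Let $u:\mathbb R\to V$ be a nonzero $1$-periodic function such that*
$$
\sum_{j=0}^{p-1}u(y+j/p)=D_p\,u(py)\qquad(y\in\mathbb R,\ p\in\mathcal P).\tag{1}
$$
*Let $S\subset\mathbb T$ be the closure of $\{u\neq0\}$, and let $I$ be a component of $\mathbb T\setminus S$ of length $|I|>\delta'$. Then the endpoints of $I$ belong to a finite set $Z\subset S$ with $pZ=Z$ for all $p\in\mathcal P$.*

We first fix notation. Let $A$ be the group algebra of $(\mathbb Q,+)$ over $\mathbb C$, with basis $[r]$, $r\in\mathbb Q$. We regard its elements as finitely supported functions, multiplied by convolution. It is the union of the rings $A_M=\mathbb C[w,w^{-1}]$, $w=[1/M]$, so it is an integral domain. Let $K$ be its field of fractions.

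The ring $A$ acts on functions by $([r]\phi)(y)=\phi(y-r)$. We also use infinite sums supported on some $\frac1M\mathbb Z$, such as $W_m=\sum_{k\in\mathbb Z}[k/m]$. In every product below, at most one factor has unbounded support. Write $|\phi|=\sup\{|y|:\phi(y)\ne0\}$, and let $\mathcal F$ be the $A$-module of functions $\phi:\mathbb R\to V$ with $|\phi|<\infty$.

For $g$ in the multiplicative group generated by $\mathcal P$, define $D_g$ multiplicatively and put $(T_g\phi)(y)=D_g\phi(gy)$. Then $T_g[r]=[r/g]T_g$. Lift $\mathbb T\setminus I$ to an interval $[y_0,y_1]\subset[-1,1]$, and let $v\in\mathcal F$ equal $u$ on this interval and $0$ elsewhere. Then $u=W_1v$. Iterating (1), we get for every product $m$ of primes from $\mathcal P$
$$
T_mu=W_mv=W_mT_mv.\tag{2}
$$

A *sampling of order $M$* is a map
$$
\sigma\phi=\sum_{k\in\mathbb Z}\xi\bigl(\phi(\theta+k/M)\bigr)\,w^k,\qquad w=[1/M],
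$$
where $\xi$ is a linear functional on $V$ and $0\le\theta<1/M$. Samplings of order $M$ are $A_M$-linear and separate the elements of $\mathcal F$. In particular $\mathcal F$ is torsion-free, so it embeds in $K\otimes_A\mathcal F$. The *span* of a nonzero Laurent polynomial is the difference of its extreme exponents. It equals the number of nonzero roots, counted with multiplicity.

**Lemma 2.2.** *Let $\phi_1,\dots,\phi_r\in\mathcal F$ be linearly independent over $A$.*

*(i) For every $M$ there are samplings $\sigma_1,\dots,\sigma_r$ of order $M$ with $\det(\sigma_j\phi_i)\ne0$.*

*(ii) Fix $z\in\mathbb R$ and write $J(\rho)=(z-\rho,z+\rho)$. Suppose that $\sum|\phi_i|\le\eta$, that $C_1,\dots,C_r$ are complex functions supported on some $\frac1M\mathbb Z$, and that $\sum C_i\phi_i=0$ on $J(\rho)$. Then there is $0\ne\Theta\in A$ with $|\Theta|\le2\eta$ such that every $\Theta C_i$ vanishes on $J(\rho-3\eta)$.*

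**Proof.** If (i) fails, the vectors $(\sigma\phi_i)_i$ lie in a hyperplane over the fraction field of $A_M$. So there are $a_i\in A_M$, not all zero, with $\sigma(\sum a_i\phi_i)=0$ for all $\sigma$. This contradicts independence.

For (ii), replace $M$ by a multiple so that $r/M\le\eta$, and let $\Theta$ be the determinant from (i). Since $|\sigma_j\phi_i|\le|\phi_i|+1/M$, the determinant and all its cofactors are supported in $[-2\eta,2\eta]$. Each sum $\sum_iC_i\,\sigma_j\phi_i$ vanishes on $J(\rho-\eta)$. Multiply by the adjugate matrix. ∎

The density $\delta$ enters through the next lemma.

**Lemma 2.3.** *Let $\mathcal Q\subset\mathcal P$ be finite with $|I|>\delta(\mathcal Q)$, and let $L$ be the product of its primes. There is a group $\Lambda=\frac1N\mathbb Z[1/L]$ with the following property. For every $\eta>0$ there are $A$-independent $\phi_1,\dots,\phi_r\in\mathcal F$ and elements $b_0,\dots,b_r\in A$ supported on $\Lambda$ such that*
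$$
b_0v=\sum_{i=1}^rb_i\phi_i,\qquad b_0\ne0,\qquad |b_0|\le2\eta,\qquad\sum|\phi_i|\le\eta.\tag{3}
$$

**Proof.** *Step 1: a relation.* Choose a power $M$ of $L$ such that $s=\sum_{m\mid M}1/m$ satisfies $|I|s>1$. Suppose that the functions $T_mv$, $m\mid M$, are independent. By Lemma 2.2(i), there is a nonzero determinant $\det(\sigma_jT_mv)\in A_M$. Since $T_mv$ is supported on an interval of length $(1-|I|)/m$, its span is at most $M(1-|I|)s$.

By (2), $\sigma_jT_mv-\sigma_jv$ is divisible by $w^{M/m}-1$. Subtracting the column $m=1$ from the others shows that the determinant is divisible by $\prod_{1<m\mid M}(w^{M/m}-1)$, whose span is $M(s-1)$. Hence $|I|s\le1$, a contradiction. So the $T_mv$ are dependent.

*Step 2: narrow generators.* Let $\Gamma$ be the multiplicative group generated by $\mathcal Q$. It acts semilinearly on $K\otimes_A\mathcal F$. Solve the relation for its term with the least $m$ and apply $T_m^{-1}$. We find that $v$ lies in the $K$-span of $\{T_gv:g\in B\}$ for some finite $B\subset\Gamma\cap(1,\infty)$.

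By iteration, the same holds for the set $B^n$ of products of $n$ elements of $B$. This set has at most $(n+1)^{|B|}$ elements, each at least $(\min B)^n$, and $|T_gv|\le1/g$. For large $n$, a basis $\phi_i=T_{g_i}v$ of this span therefore satisfies $\sum|\phi_i|\le\eta$. Write $v=\sum k_i\phi_i$ with $k_i\in K$.

*Step 3: the group $\Lambda$.* The ring of operators $\sum_{g\in\Gamma}k_gT_g$, with $k_g\in K$ and finitely many terms, is an iterated skew Laurent extension of a field. It is therefore left Noetherian [14, Ch. 1]. So the left ideal $\mathcal I$ annihilating $v$ has finitely many generators, and we may take their coefficients in some $A_N$. This $N$ does not depend on $\eta$.

Put $\Lambda=\frac1N\mathbb Z[1/L]$, and let $K_\Lambda$ be the fraction field of the group algebra of $\Lambda$. Then $\mathcal I$ is spanned over $K$ by operators with coefficients in $K_\Lambda$. Hence $\mathcal I$ is preserved when a $K_\Lambda$-linear projection $K\to K_\Lambda$ is applied to all coefficients. Apply it to $T_1-\sum k_iT_{g_i}\in\mathcal I$. Since the $k_i$ are unique, they lie in $K_\Lambda$.

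*Step 4: the denominator.* Choose a new $M$ with $\frac1M\mathbb Z\subset\Lambda$ such that all $k_i$ are quotients of elements of $A_M$. Let $b_0=\det(\sigma_j\phi_i)\neq0$, with samplings of order $M$. By Cramer's rule, $b_i=b_0k_i\in A_M$. The support of $b_0$ lies in an interval of length $2\eta$. Multiplying all $b_i$ by one monomial gives (3). ∎

**Proof of Theorem 2.1.** Call $z$ *negligible* for a function $\phi:\mathbb R\to V$ if there is $\rho>0$ with the following property: for every $\eta>0$, some nonzero $a\in A$ with $|a|\le\eta$ satisfies $a\phi=0$ on $(z-\rho,z+\rho)$. Let $Z(\phi)$ be the closed set of all other points. Then
$$
Z([r]\phi)=Z(\phi)+r,\qquad Z(T_g\phi)=Z(\phi)/g,\qquad Z(\phi+\psi)\subset Z(\phi)\cup Z(\psi).
$$
For the last inclusion, multiply the two annihilators. Put $Z=Z(u)$. It is periodic, and we also view it as a subset of $S$. By (1), $Z/p\subset\bigcup_j(Z+j/p)$, so in $\mathbb T$
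$$
Z\subset pZ\qquad(p\in\mathcal P).\tag{4}
$$

*The endpoints lie in $Z$.* Suppose $y_0$ is negligible, and take $\eta$ small compared with $\rho$ and $|I|$. After translating $a$ so that its support starts at $0$, the equation $au=0$ expresses $u(y)$, for $y$ near $y_0$, through finitely many values $u(y-r)$ with $0<r\le2\eta$. Since $u$ vanishes to the left of $y_0$, induction shows that $u=0$ near $y_0$. This contradicts $y_0\in S$. The point $y_1$ is treated in the same way.

*Invariance.* Let $\mathcal Q$ and $\Lambda$ be as in Lemma 2.3, and let $\ell\in\mathcal P\setminus\mathcal Q$. We claim that $\ell Z\subset Z$. Let $q$ be the largest power of $\ell$ dividing $N$. Then $1/(\ell q)$ has order $\ell$ in $\mathbb Q/\Lambda$. Choose a character $\chi$ of $\mathbb Q/\Lambda$ with $\chi(1/(\ell q))=e^{2\pi i/\ell}$. For a function $C$ on $\mathbb Q$, let $C^{(k)}$ be its pointwise product with $\chi^k$. This operation respects convolution and supports, and it fixes functions supported on $\Lambda$. Moreover,
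$$
\sum_{k=0}^{\ell-1}W_{\ell q}^{(k)}=\ell\,W_q.\tag{5}
$$

Suppose $\ell y\notin Z$, and put $z=y/q$. By (2), $z$ is negligible for $W_{\ell q}v=T_{\ell q}u$. So for some $\rho>0$ and every small $\eta$ there is $a\neq0$ with $|a|\le\eta$ and $aW_{\ell q}v=0$ on $J(\rho)$. By (3),
$$
\sum_i(aW_{\ell q}b_i)\,\phi_i=0\quad\text{on }J(\rho-2\eta).
$$
Lemma 2.2(ii) gives $c=\Theta a\neq0$, with $|c|\le3\eta$, such that $cW_{\ell q}b_i=0$ on $J(\rho-5\eta)$ for all $i\ge1$. The $b_i$ are supported on $\Lambda$, so $c^{(k)}W_{\ell q}^{(k)}b_i=0$ on the same interval.

Put $c^*=\prod_{k=0}^{\ell-1}c^{(k)}\ne0$. By (5), $c^*W_qb_i=0$ on $J(\rho-(3\ell+2)\eta)$. Multiplying by $\phi_i$ and summing gives
$$
c^*b_0\,W_qv=0\quad\text{on }J(\rho-(3\ell+3)\eta),\qquad |c^*b_0|\le(3\ell+2)\eta .
$$
Thus $z$ is negligible for $W_qv=T_qu$, that is, $y\notin Z$. This proves the claim.

*Conclusion.* Since $|I|>\delta'$, the claim applies to two different primes $\ell$. If $\mathcal P$ is finite, take its two largest primes in turn, with $\mathcal Q=\mathcal P\setminus\{\ell\}$. If $\mathcal P$ is infinite, take a large finite $\mathcal Q$ and two primes outside it. By Furstenberg's theorem [11], a proper closed subset of $\mathbb T$ that is mapped into itself by two multiplicatively independent integers is finite. So $Z$ is finite, and (4) gives $pZ=Z$. ∎

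## 3. Entropy of the uniform distribution

A complex sequence $(a_n)_{n\ge1}$ is *$\mathcal P$-additive* if $a_{pn}=a_p+a_n$ for all $p\in\mathcal P$ and $n\geq1$. It is *$\mathcal P$-multiplicative* if $a_{pn}=a_pa_n$ and $a_p\neq0$ for all such $p,n$. We call it *standard* if $a_n=c\log n$ or $a_n=n^s$, respectively. In both cases
$$
a_{pn}=\mu_pa_n+c_p,
$$
where $(\mu_p,c_p)=(1,a_p)$ or $(a_p,0)$. Put $e(y)=e^{2\pi iy}$ and $G(w)=\sum a_nw^n$. Then
$$
\sum_{j=0}^{p-1}G(e(j/p)w)=p\mu_pG(w^p)+pc_p\frac{w^p}{1-w^p}.\tag{6}
$$

**Theorem 3.1.** *Let $(a_n)$ be $\mathcal P$-additive or $\mathcal P$-multiplicative and not standard, and let $G$ have radius of convergence $R>0$. Suppose that $G$ is regular at $R\cdot e(y)$ for all $y$ in an open arc $I\subset\mathbb T\setminus\{0\}$ with $|I|>\delta'$. Then $R=1$, and there is a cycle $Z$ such that $G$ is singular at $e(y)$ for every $y\in Z$.*

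**Proof.** Looking at $a_{p^jn}$ as $j\to\infty$ shows that $R\le1$. Let $V_0$ be the space of germs at $0$ of functions holomorphic in an upper half-disc, modulo those that extend holomorphically to a full disc. Let $u_0(y)\in V_0$ be the class of $t\mapsto G(R\cdot e(y+t))$. Then $u_0(y)\ne0$ exactly when $R\cdot e(y)$ is singular.

Suppose $R<1$. The right side of (6) is then holomorphic in a larger disc, so $\sum_ju_0(y+j/p)=0$. Take $\mathcal Q$ and $L$ as in Lemma 2.3, and cut off $u_0$ outside an interval complementary to $I$. Each sampling of order $L$ of the result is divisible by $w^{L/p}-1$ for all $p\in\mathcal Q$. It thus has at least $L(1-\delta(\mathcal Q))$ nonzero roots, while its span is at most $L(1-|I|)$. So $u_0=0$, which is impossible on the circle of convergence. Hence $R=1$.

In the multiplicative case, (6) gives (1) for $u=u_0$ and $D_ph(t)=p\mu_ph(pt)$. In the additive case it gives (1) for
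$$
V=V_0\oplus\mathbb C,\qquad u(y)=\bigl(u_0(y),\,\mathbf 1_{y\in\mathbb Z}\bigr),\qquad D_p(h,x)=\Bigl(p\,h(pt)-\frac{xc_p}{2\pi it},\ x\Bigr).
$$
In both cases the $D_p$ are commuting automorphisms. Apply Theorem 2.1 to the component of $\mathbb T\setminus S$ containing $I$. If the resulting set $Z$ has a nonzero point, then $Z\setminus\{0\}$ is the required cycle. Otherwise both endpoints of the component are $0$, so $1$ is the only singularity on the circle. It remains to show that $(a_n)$ is then standard.

Put $f(\theta)=G(e(\theta))$. For $0<\eta\le1/2$ define
$$
F_\eta(x)=\int f(\theta)e(-x\theta)\,d\theta,
$$
along a path that starts just below $-\eta$, passes above $0$, and ends just below $\eta$. Write $\approx$ for equality up to an exponentially small error as $x\to+\infty$. By Cauchy's theorem, $F_\eta\approx F:=F_{1/2}$, and $F(n)\approx a_n$.

Substitute $\theta\mapsto\theta/p$ in $F_{1/(2p)}(px)$ and use (6). The terms with $j\ne0$ are holomorphic near $[-1/2,1/2]$, and the last term contributes its residue at $0$. This gives
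$$
F(px)\approx L_p(F(x)),\qquad\text{where } L_p(t)=\mu_pt+c_p.
$$
The maps $L_p$ are invertible and commute. Fix $p\in\mathcal P$. The limit $\Phi(x)=\lim_jL_p^{-j}F(p^jx)$ exists locally uniformly on $(0,\infty)$, so $\Phi$ is continuous. It satisfies $\Phi(n)=a_n$ and $\Phi(qx)=L_q\Phi(x)$ for all $q\in\mathcal P$.

Hence $\Phi$ is a homomorphism on the dense subgroup of $(0,\infty)$ generated by $\mathcal P$. By continuity, $\Phi(x)=c\log x$ or $\Phi(x)=x^s$. ∎

If $\mathcal P$ contains all primes, then $\delta'=0$ and there are no cycles, since the points of a cycle are rational. This gives the following.

**Corollary 3.2.** *Let $(a_n)$ be completely additive and not of the form $c\log n$. If $\sum a_nw^n$ has positive radius of convergence, then its circle of convergence is a natural boundary.*

The next theorem is the main result.

**Theorem 3.3.**

*(a) If $\tau<\tau_-$, every $\mathcal P$-additive or $\mathcal P$-multiplicative sequence of type $\tau$ is standard.*

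*(b) Let $\tau>\tau_+$, and let $p_0=\min\mathcal P$. There is a real $\mathcal P$-additive sequence of type $\tau$ with $a_{p_0}=0$ which is not identically $0$. There is a real $\mathcal P$-multiplicative sequence of type $\tau$ with $a_{p_0}=1$ which is not identically $1$. If $\mathcal P$ is finite, both can be taken of polynomial growth.*

*(c) If $\tau>\pi(1-\delta)$, the values $a_p$, $p\in\mathcal P$, of such sequences can be any bounded family of real numbers, nonzero in the multiplicative case.*

**Proof.** (a) For small $w<0$, the residue theorem gives Lindelöf's formula [15]
$$
G(w)=a_1w-\frac1{2i}\int_{3/2-i\infty}^{3/2+i\infty}\frac{F(z)(-w)^z}{\sin\pi z}\,dz .
$$
It continues $G$ to the sector $|\arg(-w)|<\pi-\tau$. So Theorem 3.1 applies to the arc $\|y\|>\tau/2\pi$, whose length is $1-\tau/\pi>\delta'$. A nonstandard sequence would give a cycle in $\|y\|\le\tau/2\pi$, contrary to $\tau<\kappa$.

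(c) Let $\mathcal N$ be the set of positive integers divisible by some prime of $\mathcal P$. It has density $d=1-\delta$. For $n\in\mathcal N$, let $p(n)$ be the least such prime. Fix $\varepsilon>0$ with $\pi d+8\varepsilon<\tau$, and put $\Pi(z)=\prod_{n\in\mathcal N}(1-z^2/n^2)$.

The classical estimate for such a product over a set of density $d$ is $|\Pi(z)|\le C_\varepsilon e^{\pi d|\operatorname{Im}z|+\varepsilon|z|}$ for every $\varepsilon>0$ [6, §8.2]. By the maximum principle, it also holds for $\Pi(z)/(z-n)$, uniformly in $n\in\mathcal N$. Apply the estimate to the complementary product $\sin\pi z/(\pi z\Pi(z))$. This gives $1/|\Pi'(n)|\le Ce^{\varepsilon n}$ on $\mathcal N$.

Let $k$ be a large integer. On real sequences $x=(x_n)_{n\in\mathcal N}$ use the norm $\|x\|=\sup|x_n|n^{-k}e^{-4\varepsilon n}$. For $\|x\|<\infty$ put
$$
E_x(z)=z^k\frac{\Pi(z)}{\Pi(1)}+\sum_{n\in\mathcal N}x_n\frac{\Pi(z)}{\Pi'(n)(z-n)}\Bigl(\frac zn\Bigr)^ke^{6\varepsilon(z-n)}.
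$$
This function is entire, and $E_x(n)=x_n$ on $\mathcal N$. The sum is bounded by
$$
C\|x\|\,|z|^ke^{\pi d|\operatorname{Im}z|+7\varepsilon|z|},
$$
with $C$ independent of $k$. Since $n/p(n)\le n/2$, the affine map
$$
x\longmapsto\Bigl(\mu_{p(n)}E_x\bigl(n/p(n)\bigr)+c_{p(n)}\Bigr)_{n\in\mathcal N}
$$
acts on our Banach space with Lipschitz constant $O(2^{-k})$. For large $k$ it has a fixed point $x$. Put $E=E_x$. By induction on $n$, we have $E(pn)=\mu_pE(n)+c_p$ for all $p\in\mathcal P$ and $n\geq1$.

In the additive case take $a_n=E(n)-E(1)$. In the multiplicative case $c_p=0$, so $\|x\|=O(2^{-k})$ and $E(1)=1+O(2^{-k})\ne0$; take $a_n=E(n)/E(1)$. Both sequences have type $\tau$ and the prescribed values on $\mathcal P$.

If $\mathcal P$ is finite, with product $L$, make three changes:

- Take $\Pi(z)=\prod_{j\in\mathcal N,\,j\le L}\sin(\pi(z-j)/L)$.
- Replace $e^{6\varepsilon(z-n)}$ by $\sin(\varepsilon(z-n))/(\varepsilon(z-n))$.
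- Use the norm $\sup|x_n|n^{-k}$.

Now $|\Pi'(n)|$ is bounded below on $\mathcal N$, and the sum is at most $C\|x\|\,|z|^ke^{(\pi d+\varepsilon)|\operatorname{Im}z|}$. The same argument gives $a_n=O(n^k)$.

(b) If $\tau>\pi(1-\delta)$, use (c). Otherwise $\tau>\kappa$, and there is a cycle $Z$ with $2\pi\max_Z\|y\|<\tau$. Put
$$
E(z)=\sum_{y\in Z}\bigl(\cos(2\pi\|y\|z)-\cos2\pi y\bigr).
$$
Then $E(1)=0$ and $E(pn)=E(n)$ for $p\in\mathcal P$. Also $E(q)>0$ when $q$ is a common denominator of $Z$. Take $a_n=E(n)$ or $a_n=1+E(n)$. ∎

Cycles play no role when $\mathcal P$ contains enough small primes.

**Proposition 3.4.** *If $\mathcal P$ contains all primes up to $M\ge2$, then $\kappa\ge\pi M/(M+1)$. If $\mathcal P$ consists exactly of the primes up to $M\ge3$, then $\tau_+=\pi(1-\delta)$ and $\tau_-=\pi(1-\delta')$. Both equal $\pi-(1+o(1))\pi e^{-\gamma}/\log M$ as $M\to\infty$.*

**Proof.** A cycle $Z$ is preserved by every integer $m\le M$. By Dirichlet's approximation theorem, it contains a point with $0<\|y\|\le1/(M+1)$. After doubling repeatedly, we may also assume $\|y\|>1/(2M+2)$. One of $y,2y,\dots,My$ then lies within $1/(2M+2)$ of $1/2$. This proves the first statement.

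For the second, note that $\delta'\ge\delta\ge\prod_{m=2}^M(1-1/m)=1/M$. Finally, $\delta'/\delta\to1$, and $\delta\sim e^{-\gamma}/\log M$ by Mertens' theorem. ∎

For example, if $\mathcal P\supset\{2,3\}$ is infinite and $\delta\ge1/5$, the case $M=4$ shows that the critical type is exactly $\pi(1-\delta)$.

## 4. Shannon entropy

From now on we assume $2\in\mathcal P$. Let $\Delta_n$ be the set of distributions $X=(x_1,\dots,x_n)$, and let $U_n$ be the uniform one. For $X\in\Delta_n$ and $Y_k=(y_{k1},\dots,y_{km})\in\Delta_m$, $k=1,\dots,n$, write
$$
X\circ Y=(x_1y_{11},\dots,x_1y_{1m},\ \dots,\ x_ny_{n1},\dots,x_ny_{nm})\in\Delta_{nm}.
$$
We consider functions $H_n:\Delta_n\to\mathbb R$, $n\ge2$. The Shannon entropy is $\mathcal S(X)=-\sum x_k\log x_k$.

**Theorem 4.1.** *Consider the following axioms.*

- **S1:** *The sequence $H_n(U_n)$ has type $\tau$.*
- **S2:** *If $n\in\mathcal P$ or $m\in\mathcal P$, then $H_{nm}(X\circ Y)=H_n(X)+\sum_kx_kH_m(Y_k)$.*
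- **S3:** *$H_2$ is continuous.*

*If $\tau<\tau_-$, they imply $H_n=a\mathcal S+b\log n$ for constants $a,b$, where $b=0$ if $H_2(1,0)=0$. If $\tau>\tau_+$, they have a continuous symmetric solution with $H_2(1,0)=0$ which is not of this form.*

**Proof.** Put $t_n=H_n(1,0,\dots,0)$, so that $t_{2n}=t_2+t_n$. Extend $H_n-t_n$ to a function $h_n$ on $[0,\infty)^n$, homogeneous of degree one. Applying S2 to the pairs $(2,n)$ and $(n,2)$ gives
$$
\begin{aligned}
&h_2\Bigl(\sum_{i\le n}x_i,\sum_{i>n}x_i\Bigr)+h_n(x_1,\dots,x_n)+h_n(x_{n+1},\dots,x_{2n})\\
&\qquad=h_n(x_1+x_2,\dots,x_{2n-1}+x_{2n})+\sum_{i=1}^nh_2(x_{2i-1},x_{2i}).
\end{aligned}\tag{7}
$$
With $x_{n+1}=\dots=x_{2n}=0$, this is a recursion that determines $h_n$ from $h=h_2$. In particular, $h_3(x,y,z)=h(x+y,z)+h(x,y)$.

Take $n=3$ in (7). The vector $(0,0,0,1,0,0)$ gives $h(0,1)=0$. The vector $(0,0,x,y,z,0)$ then gives
$$
h(x,y+z)+h(y,z)=h(x+y,z)+h(x,y).\tag{8}
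$$
By (8), $B(x,y)=h(x,y)-h(y,x)$ is additive in each variable. So $4B(x,y)=B(2x,2y)=2B(x,y)$, and $h$ is symmetric.

By Faddeev's theorem [16], a continuous symmetric homogeneous solution of (8) is a multiple of the homogeneous extension of $\mathcal S$. Hence $H_n=a\mathcal S+t_n$ for all $n$. The sequence $H_n(U_n)=a\log n+t_n$, with value $0$ at $n=1$, is $\mathcal P$-additive. If $\tau<\tau_-$, Theorem 3.3(a) gives $t_n=b\log n$.

If $\tau>\tau_+$, take $H_n=\mathcal S+a_n$, with the additive sequence of Theorem 3.3(b). ∎

The term $b\log n$ satisfies S1–S3 for every $\tau>0$, so some normalization is needed to remove it. The counterexamples here and below obey the chain rule whenever $n$ or $m$ is a product of primes from $\mathcal P$. For the primes up to $M$, they therefore obey it whenever $\min(n,m)\le M$.

## 5. Nath entropy

Fix $\alpha>0$, $\alpha\ne1$, and $\lambda\neq0$. Put $N_\alpha(X)=\sum x_k^\alpha$, and let $x_k^{(\alpha)}=x_k^\alpha/N_\alpha(X)$ be the escort distribution. The Nath entropy is $\lambda^{-1}\log N_\alpha$, and $\lambda=1-\alpha$ gives the Rényi entropy. We state the chain rule with the exponential mean, which is the one obtained in [1].

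**Theorem 5.1.** *Consider the following axioms.*

- **N1:** *The sequence $H_n(U_n)$ has type $\tau$.*
- **N2:** *If $n\in\mathcal P$ or $m\in\mathcal P$, then $H_{nm}(X\circ Y)=H_n(X)+\lambda^{-1}\log\sum_kx_k^{(\alpha)}e^{\lambda H_m(Y_k)}$.*
- **N3:** *$H_2$ is not constant.*

*If $\tau<\tau_-$, they imply $H_n=\lambda^{-1}\log N_\alpha+b\log n$ for a constant $b$, where $b=0$ if $H_2(1,0)=0$. If $\tau>\tau_+$, they have a continuous symmetric solution with $H_2(1,0)=0$ which is not of this form.*

**Proof.** Put $\mathcal G_n=e^{\lambda H_n}$ and $g_n=\mathcal G_n/N_\alpha$. Axiom N2 becomes
$$
\mathcal G_{nm}(X\circ Y)=g_n(X)\sum_kx_k^\alpha\,\mathcal G_m(Y_k).\tag{9}
$$
Consider three stages: $U_2$, then $Y_1,Y_2\in\Delta_m$, then $R_{kj}\in\Delta_2$. Evaluate $\mathcal G_{4m}$ once by the pairs $(2,2m)$ and $(m,2)$, and once by the pair $(2m,2)$. Comparison gives
$$
\sum_{k,j}y_{kj}^\alpha\bigl(g_2(U_2)\,g_m(Y_k)-g_{2m}(U_2\circ Y)\bigr)\,\mathcal G_2(R_{kj})=0 .
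$$
The $R_{kj}$ vary independently and $\mathcal G_2$ is not constant, so every coefficient vanishes. Since $g_2(U_2)\ne0$, we get $g_m(Y_1)=g_m(Y_2)$. Thus each $g_m$ is constant, and $H_n=\lambda^{-1}\log N_\alpha+t_n$ for some numbers $t_n$.

The sequence $H_n(U_n)$, with value $0$ at $n=1$, is $\mathcal P$-additive. If $\tau<\tau_-$, Theorem 3.3(a) gives $t_n=b\log n$. If $\tau>\tau_+$, take for $t_n$ the additive sequence of Theorem 3.3(b). ∎

## 6. Tsallis entropy

With $\alpha$ and $\lambda$ as above, the Havrda–Charvát–Tsallis entropy is $(N_\alpha-1)/\lambda$. Write $x\oplus_\lambda y=x+y+\lambda xy$.

**Theorem 6.1.** *Consider the following axioms.*

- **T1:** *The sequence $H_n(U_n)$ has type $\tau$.*
- **T2:** *If $n\in\mathcal P$ or $m\in\mathcal P$, then $H_{nm}(X\circ Y)=H_n(X)\oplus_\lambda\sum_kx_k^{(\alpha)}H_m(Y_k)$.*
- **T3:** *$H_2$ is not constant, and $1+\lambda H_p(U_p)\ne0$ for $p\in\mathcal P$.*

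*If $\tau<\tau_-$, they imply $H_n=(n^bN_\alpha-1)/\lambda$ for a real constant $b$, where $b=0$ if $H_2(1,0)=0$. If $\tau>\tau_+$, they have a continuous symmetric solution with $H_2(1,0)=0$ which is not of this form. If moreover $\mathcal P$ is finite, $\alpha>1$ and $\lambda<0$, they also have a strictly positive continuous symmetric solution which is not of this form.*

**Proof.** The functions $\mathcal G_n=1+\lambda H_n$ satisfy (9), and $g_2(U_2)\neq0$ by T3. As in Section 5, it follows that $\mathcal G_n=g_nN_\alpha$ with constants $g_n$. The real sequence $\mathcal G_n(U_n)=g_nn^{1-\alpha}$, with value $1$ at $n=1$, is $\mathcal P$-multiplicative and has type $\tau$. If $\tau<\tau_-$, it equals $n^s$ by Theorem 3.3(a). The exponent $s$ is real because $2^s$ and $3^s$ are real. So $g_n=n^b$ with $b=s+\alpha-1$.

If $\tau>\tau_+$, take $H_n=(a_nN_\alpha-1)/\lambda$, with the multiplicative sequence of Theorem 3.3(b).

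For the last statement, choose $(a_n)$ of polynomial growth and replace it by $n^{-s}a_n$. Take $s$ so large that $|n^{-s}a_n|<1$ for all $n\ge2$. The new sequence is still $\mathcal P$-multiplicative and is not a power of $n$. It has type $\tau$, and so does the resulting sequence $H_n(U_n)$, provided we start from a type strictly between $\tau_+$ and $\tau$. Since $N_\alpha\le1$ and $\lambda<0$, we get $H_n>0$. ∎
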